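# Distributed bilayered control for transient frequency safety and stability under arbitrary sampling and delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lossless power networks with nonlinear swing dynamics in which each controller sees only sampled, delayed data from buses within $r$ hops. The bilayered controller of Zhang and Cortés guarantees frequency safety and local asymptotic stability when its filters and top layer act on exact, instantaneous measurements. We remove this requirement, assuming known network parameters and unsaturated actuators. For every delay and sampling period, we give a radius $r$, determined by local parameters, and a controller that makes the safe frequency intervals invariant and attractive in finite time once its first command arrives. For constant injections, the state converges exponentially from the same energy level sets as in the delay-free result. These guarantees remain exact under measurement and forecast errors below an explicit bound. For networks with positive inertia and sufficiently narrow safe intervals, we also show that the radius is optimal up to an additive logarithmic term, in the worst case over networks and time-varying injections.

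## I. Introduction

Frequency excursions trip protection devices, so a controller must keep bus frequencies within limits throughout a transient. Barrier-based feedback does this by cancelling the power imbalance of a bus at the instant its frequency nears a limit. In practice, however, measurements are sampled, messages take time to arrive, and actuators respond late. We ask whether exact safety and stability survive these effects, and how much communication they then require.

*Literature review:* Zhang and Cortés [1], building on [2], combine a model predictive control (MPC) component with two filters and a barrier-based top layer. Their main result [1, Theorem IV.6] establishes frequency invariance, attractivity, and convergence from level sets of an energy function. The MPC component may use outdated data, but the filters and top layer need the exact current state. Robustness to delays is left open there. The work [3] relaxes the conditions on the feedback in order to learn better policies, still with instantaneous measurements. The local dynamic filters of [4], [5] need less information, and their analysis bounds the violation of the limits. The approach of [6] treats detailed differential-algebraic models through an online quadratic program and reachability analysis.

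For general nonlinear systems, prediction restores stability [7] and barrier guarantees [8], [9] under sampling and delay. These predictors use the full state, which here means the entire grid. The work [10] uses learned predictors for distributed safety of robot teams. Light-cone estimates [11], [12] suggest that a short prediction should involve only nearby buses, and related estimates support the truncation of linear-quadratic controllers [13]. We know of no earlier result that gives exact frequency safety and convergence for arbitrary delays with a size-independent radius, or that determines the radius needed.

*Statement of contribution:* We strengthen [1, Theorem IV.6] as follows.

1. No component needs real-time data. The delay and sampling period are arbitrary, and sufficiently small persistent errors cause neither a safety violation nor a steady-state offset.
2. From the time the first command arrives, invariance and attractivity hold for all initial states and time-varying injections, with an explicit entry time. For constant injections, convergence is exponential on the level sets of [1].
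3. We determine the worst-case radius that any controller needs, up to an additive logarithmic term, when all inertias are positive and the safe interval is sufficiently narrow. For long delays it is asymptotic to $1.439\ldots\times\Omega H$. Here $\Omega$ bounds the local electromechanical frequencies and $H$ is the delay plus the sampling period.

The price is that each controller must simulate its $r$-hop neighborhood, and that the top-layer signal may jump when a new plan takes effect.

## II. Preliminaries

*Notation:* We write $|\cdot|$ for the Euclidean norm. For $y^{\min}\le y^{\max}$, possibly infinite, $\operatorname{sat}(y;y^{\max},y^{\min})$ is the projection of $y$ onto $[y^{\min},y^{\max}]$. It is nondecreasing in each argument and 1-Lipschitz with respect to their maximum norm. Piecewise continuous signals are taken right-continuous.

For a signal on $[0,H)$ and $s>0$, let $\|y\|_s=\sup_t e^{-st}|y(t)|$. If $y$ is absolutely continuous, $M>0$ and $E\ge0$, integration gives
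$$
M\tfrac{d}{dt}|y|\le -E|y|+|g|\ \text{ a.e.}\quad\Longrightarrow\quad \|y\|_s\le |y(0)|+\frac{\|g\|_s}{Ms+E}. \tag{1}
$$

*Graph theory:* For a connected undirected graph with vertex set $\mathcal I$, let $\mathcal N(i)$ be the set of neighbors of $i$, $\mathcal B_r(i)$ the set of vertices within $r$ hops of $i$, and $D$ an edge-by-vertex incidence matrix.

## III. Problem statement

We use the model of [1]:
$$
\dot\theta_i=\omega_i,\qquad M_i\dot\omega_i=-E_i\omega_i-f_i(\theta)+p_i(t)+\alpha_i(t),\qquad f_i(\theta)=\sum_{k\in\mathcal N(i)}b_{ik}\sin(\theta_i-\theta_k). \tag{2}
$$
Here $M_i\ge0$, $E_i>0$, $b_{ik}=b_{ki}>0$, and $p$ is piecewise continuous. The line angles are $\lambda=D\theta$. The input $\alpha_i$ vanishes outside $\mathcal I^u$. Each bus in $\mathcal I^\omega\subseteq\mathcal I^u$ has a safe interval $[\underline\omega_i,\bar\omega_i]$ with $\underline\omega_i<0<\bar\omega_i$. Set $B_i=1+\sum_kb_{ik}$, where the $1$ accounts for the filter introduced below.

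Fix a delay $h\ge0$ and a sampling period $T>0$. Let $H=h+T$ and $t^w=wT$ for $w=0,1,\dots$ At time $t^w$, bus $j$ sends a packet containing:

- measurements of $\theta_j(t^w)$ and $\omega_j(t^w)$, with errors at most $\delta_\theta$ and $\delta_\omega$;
- a piecewise continuous forecast $\hat p_j$ on $[t^w,t^w+H)$, with $|\hat p_j-p_j|\le\delta_pB_j$;
- if $j\in\mathcal I^u$, its input already scheduled on $[t^w,t^w+h)$ and its controller variables.

A controller has *radius* $r$ if the waveform $\alpha_i$ on the block $I^w=[t^w+h,t^w+H)$ is determined by the packets sent from $\mathcal B_r(i)$ up to time $t^w$. On $[0,h)$ the input is zero, so guarantees can only start at time $h$. We call the data *exact* if $\delta_\theta=\delta_\omega=\delta_p=0$. For constant known injections, as in [1], the forecast is trivially exact.

Sensing, transmission and computation may together take any time up to $\min\{h,T\}$, and the rest of $h$ may be actuator dead time. Thus any bounded latency is covered by a suitable pair $(h,T)$.

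Our goal is a controller of small radius that makes each safe interval invariant and attractive and preserves the stability of the network.

## IV. Sampled bilayered controller

Each controlled bus simulates the closed loop on its neighborhood and plays back its own component of the simulated input. We design the layers to tolerate a frequency estimation error $\Delta$, and then show that the simulation achieves this accuracy.

Let $Z_j(s)=M_js^2$ if $j\in\mathcal I^\omega$ and $M_j>0$, and let $Z_j(s)=M_js^2+E_js$ otherwise. Call a pair $(s,\beta)$ *admissible* if $s>0$ and $\max_jB_j/Z_j(s)\le\beta<1/2$. Such pairs exist because $Z_j(s)\to\infty$. For any two admissible pairs $(s,\beta)$ and $(s',\beta')$, put $q=\beta/(1-\beta)<1$ and
$$
\Delta=\frac{4se^{sH}}{1-2\beta}\,q^{r+1}+\frac{e^{s'H}}{1-2\beta'}\big(\delta_\omega+s'\beta'(2\delta_\theta+\delta_p)\big). \tag{3}
$$
Our design condition is
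$$
2\Delta<\min\{\bar\omega_i,-\underline\omega_i\}\qquad\text{for all } i\in\mathcal I^\omega. \tag{4}
$$

### A. Bottom-layer design

The input is $\alpha_j=a_j+\alpha_{TL,j}$, where $a_j$ is the bottom-layer signal ($\alpha_{BL,j}$ in [1]). The MPC component supplies a number $u_j^w$ for each block, included in the packet sent at $t^w$. We make no assumption on how it is computed.

Given a frequency estimate $\hat\omega_j$ and constants $\epsilon_j,\tau_j>0$ with $\epsilon_j\tau_j<1$, define for $j\in\mathcal I^u$
$$
\begin{aligned}
\dot a_j&=-a_j/\tau_j-\tilde\omega_j+\hat u_j,\\
\hat u_j&=\operatorname{sat}(u_j^w;\epsilon_j|a_j|,-\epsilon_j|a_j|),\\
\tilde\omega_j&=\operatorname{sat}\big(a_j/(2E_j);\hat\omega_j+\Delta,\hat\omega_j-\Delta\big).
\end{aligned}\tag{5}
$$
At all other buses, $a_j\equiv0$. The first two lines are the filters of [1], with $\tilde\omega_j$ in place of $\omega_j$. The third line selects, from the frequencies consistent with the estimate, one for which the damping absorbs the effect of the error.

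### B. Top-layer design

For $j\in\mathcal I^\omega$, condition (4) lets us choose
$$
\underline\omega_j+\Delta<\underline\omega_j^\circ<\underline\omega_j^{\rm thr}<-\Delta,\qquad \Delta<\bar\omega_j^{\rm thr}<\bar\omega_j^\circ<\bar\omega_j-\Delta .
$$
Given a flow estimate $\hat f_j$, let $g_j=\hat p_j+a_j-\hat f_j$ and $v_j=g_j-E_j\hat\omega_j$. Define
$$
\bar\phi_j(y)=\gamma_j\frac{\bar\omega_j^\circ-y}{y-\bar\omega_j^{\rm thr}}\quad(y>\bar\omega_j^{\rm thr}),\qquad 
\underline\phi_j(y)=\gamma_j\frac{\underline\omega_j^\circ-y}{\underline\omega_j^{\rm thr}-y}\quad(y<\underline\omega_j^{\rm thr}),
$$
with $\bar\phi_j=+\infty$ and $\underline\phi_j=-\infty$ elsewhere. Both functions are nonincreasing. Set
$$
\alpha_{TL,j}=\begin{cases}\operatorname{sat}\big(v_j;\bar\phi_j(\hat\omega_j),\underline\phi_j(\hat\omega_j)\big)-v_j,&M_j>0,\\[2pt] \operatorname{sat}\big(g_j;E_j\bar\omega_j^\circ,E_j\underline\omega_j^\circ\big)-g_j,&M_j=0,\end{cases}\tag{6}
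$$
and $\alpha_{TL,j}=0$ outside $\mathcal I^\omega$. This is the law of [1], [2] with tightened limits. Given a desired recovery rate $\varrho>0$, choose $\gamma_j>0$ large enough that
$$
\min\{-\bar\phi_j(\bar\omega_j-\Delta),\ \underline\phi_j(\underline\omega_j+\Delta)\}\ge M_j\varrho+E_j\Delta+(2+\delta_p)B_j. \tag{7}
$$

**Lemma IV.1** *(Dissipation despite estimation errors).* Suppose $|\omega_j-\hat\omega_j|\le\Delta$, and if $M_j=0$ suppose $E_j\hat\omega_j=g_j+\alpha_{TL,j}$. Then
$$
a_j(\omega_j-\tilde\omega_j)\le\tfrac12E_j\omega_j^2,\qquad \omega_j\alpha_{TL,j}\le0 .
$$
Moreover, $\alpha_{TL,j}=0$ whenever $\underline\omega_j^{\rm thr}+\Delta\le\omega_j\le\bar\omega_j^{\rm thr}-\Delta$.

*Proof.* The number $\tilde\omega_j$ is the projection of $y=a_j/(2E_j)$ onto an interval containing $\omega_j$. Hence $(y-\tilde\omega_j)(\omega_j-\tilde\omega_j)\le0$, and
$$
y(\omega_j-\tilde\omega_j)\le\tilde\omega_j(\omega_j-\tilde\omega_j)\le\omega_j^2/4 .
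$$
This proves the first inequality. If $\alpha_{TL,j}<0$, then $\hat\omega_j>\bar\omega_j^{\rm thr}$, so $\omega_j>\bar\omega_j^{\rm thr}-\Delta>0$. The case $\alpha_{TL,j}>0$ is symmetric. ∎

### C. Local prediction

For $\mathcal S\subseteq\mathcal I$, the predictor $\mathbf P(\mathcal S)$ is the following system on $[t^w,t^w+H)$, started from the measurements:
$$
\dot{\hat\theta}_j=\hat\omega_j,\qquad M_j\dot{\hat\omega}_j=-E_j\hat\omega_j-\hat f_j+\hat p_j+\hat\alpha_j,\qquad j\in\mathcal S. \tag{8}
$$
In $\hat f_j$, a line inside $\mathcal S$ contributes $b_{jk}\sin(\hat\theta_j-\hat\theta_k)$. A line leaving $\mathcal S$ contributes any constant of modulus at most $b_{jk}$, such as zero. Freezing boundary flows is an idea from [14]. On $[t^w,t^w+h)$, $\hat\alpha_j$ is the scheduled input. On $I^w$, it is generated by (5) and (6), starting from the value $a_j(t^w+h)$ contained in the packet.

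After eliminating the frequencies of the zero-inertia buses, (8) is a locally Lipschitz differential equation. Its solution exists on the whole horizon, because $\hat\omega_j\alpha_{TL,j}\le0$ and all other terms grow at most linearly.

*The controller.* Bus $i\in\mathcal I^u$ solves $\mathbf P(\mathcal B_r(i))$, applies $\alpha_i=\hat\alpha_i$ on $I^w$, and keeps the terminal value of $a_i$ for the next block. On $[0,h)$ the filter states are held constant and are not applied. This controller has radius $r$, and the closed loop is well defined block by block.

Different buses make different predictions of each other's inputs. The next result bounds the effect of this disagreement, independently of the gains $\gamma_j$.

**Proposition IV.2** *(Prediction error).* The frequency $\hat\omega_i$ that bus $i$ predicts for itself satisfies $|\omega_i-\hat\omega_i|\le\Delta$ on $[t^w,t^w+H)$, for every $w$, every state, and every MPC output.

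*Proof.* Shift $t^w$ to $0$. Superscript $i$ denotes the solution of $\mathbf P(\mathcal B_r(i))$, which for this proof we define at every bus. Superscript $*$ denotes the solution of $\mathbf P(\mathcal I)$. Superscript $\dagger$ denotes the solution of (2) with the measured initial state, the injections $\hat p$, and the inputs actually applied.

*Step 1: local versus global predictor.* Fix $i$. Put $X_j=\|\omega_j^i-\omega_j^*\|_s/s$ for $j\in\mathcal B_r(i)$, and $X_j=2$ otherwise. For $j\in\mathcal B_r(i)$ we have $\|\theta_j^i-\theta_j^*\|_s\le X_j$, and hence
$$
\|f_j^i-f_j^*\|_s\le\sum_kb_{jk}(X_j+X_k). \tag{9}
$$
The right-hand side of the filter equation in (5) is nonincreasing in $a_j$, since $\epsilon_j\tau_j<1$, and is 1-Lipschitz in $\hat\omega_j$. By (1), $\|a_j^i-a_j^*\|_s\le X_j$.

Now consider (8) on $I^w$. At a bus of $\mathcal I^\omega$ with $M_j>0$, its right-hand side is $\operatorname{sat}(g_j-E_j\hat\omega_j;\bar\phi_j,\underline\phi_j)$. This is nonincreasing in $\hat\omega_j$ and 1-Lipschitz in $g_j$. At a bus with $M_j=0$, $E_j\hat\omega_j$ is a 1-Lipschitz function of $g_j$. At the remaining buses the right-hand side is $g_j-E_j\hat\omega_j$. On $[0,h)$, both predictors have the same inputs. In every case, (1) and (9) give
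$$
Z_j(s)X_j\le X_j+\sum_kb_{jk}(X_j+X_k)\le B_j\Big(X_j+\max_{k\in\mathcal N(j)}X_k\Big).
$$
Thus $X_j\le q\max_{k\in\mathcal N(j)}X_k$ on $\mathcal B_r(i)$. Since $q<1$, all $X_j$ are at most $2$. By induction, $X_j\le2q^{l}$ whenever $j$ is within $r+1-l$ hops of $i$. Therefore
$$
\|\theta_i^i-\theta_i^*\|_s\le2q^{r+1},\qquad \|f_i^i-f_i^*\|_s\le2B_iq^r(1+q). \tag{10}
$$

*Step 2: the applied inputs.* Let $Y=\max_j\|\omega_j^\dagger-\omega_j^j\|_s/s$. By (10), $\|\theta_j^\dagger-\theta_j^*\|_s\le Y+2q^{r+1}$ for all $j$. Consequently,
$$
\|f_j^\dagger-f_j^j\|_s\le B_j\big(2Y+4q^{r+1}+2q^r(1+q)\big).
$$
The equations for $\omega_j^\dagger$ and $\omega_j^j$ have the same input, which cancels in their difference. Using (1), or the algebraic equation if $M_j=0$, together with $\beta(1+q)=q$, we obtain
$$
Y\le2\beta Y+(4\beta+2)q^{r+1}\le 2\beta Y+4q^{r+1}.
$$
Hence $|\omega_j^\dagger-\omega_j^j|\le se^{sH}Y$ is bounded by the first term of (3).

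*Step 3: data errors.* Let $Y'=\max_j\|\omega_j-\omega_j^\dagger\|_{s'}/s'$. The inputs cancel again, and $\|\theta_j-\theta_j^\dagger\|_{s'}\le\delta_\theta+Y'$. Hence
$$
Y'\le\delta_\omega/s'+\beta'(2\delta_\theta+2Y'+\delta_p).
$$
This bounds $|\omega_j-\omega_j^\dagger|$ by the second term of (3). ∎

### D. Frequency safety and local exponential stability

For the stability statement, let $p$ be constant. Assume that the uncontrolled network has an equilibrium $\theta^\infty$, meaning $f(\theta^\infty)=p$, whose line angles $\lambda^\infty$ lie in $\Upsilon=\{\lambda:|\lambda_k|<\pi/2\text{ for all }k\}$. Providing such an equilibrium is the only role of the condition on $p$ in [1].

With $b_k$ the susceptance of line $k$, $M=\operatorname{diag}(M_i)$, $E=\operatorname{diag}(E_i)$ and $x=(\lambda,\omega,a)$, define
$$
U(\lambda)=\sum_kb_k\big(\cos\lambda_k^\infty-\cos\lambda_k-(\lambda_k-\lambda_k^\infty)\sin\lambda_k^\infty\big),\qquad V(x)=\tfrac12\omega^TM\omega+U(\lambda)+\tfrac12|a|^2 .
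$$
Let $c=\min_{\partial\Upsilon}U>0$ and $\mathcal T_\rho=\{x:\lambda\in\Upsilon_{\rm cl},\ V(x)\le\rho c\}$. These are the level sets of [1]. The formula displayed there weights $a_i^2$ by $M_i$, but its filter and its computation of the derivative correspond to the unit weights used here.

**Theorem IV.3** *(Bilayered control under arbitrary sampling and delay).* Let $h\ge0$ and $T>0$. Assume (4), and let $\epsilon_i\tau_i<1$ for $i\in\mathcal I^u$. For all MPC outputs and all errors within their bounds, the controller (5)–(8) has the following properties.

(i) For every initial state, every injection $p(\cdot)$ and every $i\in\mathcal I^\omega$: if $\omega_i(t_0)\in[\underline\omega_i,\bar\omega_i]$ for some $t_0\ge h$, then $\omega_i(t)\in[\underline\omega_i,\bar\omega_i]$ for all $t\ge t_0$.

(ii) In the same generality, if $\omega_i(h)$ is at distance $d>0$ from its safe interval, then $\omega_i$ approaches the interval monotonically and enters it by time $h+d/\varrho$. If $M_i=0$, then $\omega_i$ is safe for all $t\ge h$.

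(iii) If $p$ is constant with an equilibrium as above, and $x(0)\in\mathcal T_\rho$ with $0<\rho<1$, then $x(t)\in\mathcal T_\rho$ for all $t\ge0$. The signals $\lambda-\lambda^\infty$, $\omega$, $a$ and $\hat u$ tend to zero exponentially, and $\alpha_{TL}$ vanishes after a finite time. The constants do not depend on the MPC outputs or on the realized errors.

For every $h$ and $T$, condition (4) holds once $r$ is large enough and the errors are small enough. These thresholds depend on the network only through the admissible pairs and the safe intervals.

*Proof.* The last assertion follows from (3) and $q<1$.

We first prove (i) and (ii). If $M_i=0$, then $\hat\omega_i\in[\underline\omega_i^\circ,\bar\omega_i^\circ]$ for $t\ge h$, so $\omega_i$ is safe by Proposition IV.2. Let $M_i>0$, and suppose $\omega_i(t)\ge\bar\omega_i$ at some $t\ge h$. Then $\hat\omega_i\ge\bar\omega_i-\Delta$, so $M_i\dot{\hat\omega}_i\le\bar\phi_i(\bar\omega_i-\Delta)$. Subtracting (8) from (2) and using (7),
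$$
M_i\dot\omega_i\le M_i\dot{\hat\omega}_i+E_i\Delta+(2+\delta_p)B_i\le-M_i\varrho .
$$
Symmetrically, $\dot\omega_i\ge\varrho$ when $\omega_i\le\underline\omega_i$. These inequalities hold almost everywhere and $\omega_i$ is locally absolutely continuous, so (i) and (ii) follow.

We turn to (iii). On $[0,h)$ we have $\dot V=-\omega^TE\omega$. For $t\ge h$, Lemma IV.1 and Proposition IV.2 give
$$
\begin{aligned}
\dot V&=-\omega^TE\omega+\omega^T\alpha_{TL}+\sum_{i\in\mathcal I^u}\big(a_i(\omega_i-\tilde\omega_i)-a_i^2/\tau_i+a_i\hat u_i\big)\\
&\le-\tfrac12\omega^TE\omega-\sum_{i\in\mathcal I^u}(1/\tau_i-\epsilon_i)a_i^2 .
\end{aligned}\tag{11}
$$
Since $V\ge c$ when $\lambda\in\partial\Upsilon$, the set $\mathcal T_\rho$ is invariant. In particular, $a$ is bounded and $\lambda$ stays in a compact convex subset of $\Upsilon$ containing $\lambda^\infty$. Below, $C$ denotes positive constants independent of the MPC outputs and the realized errors.

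By (6), $|\alpha_{TL,i}|$ is at most $|v_i|+\gamma_i$ if $M_i>0$, and at most $|g_i|$ if $M_i=0$. In both cases it is at most $C(1+|\omega_i|)$. By Lemma IV.1 it vanishes for small $|\omega_i|$. Hence $|\alpha_{TL}|\le C|\omega|$.

Let $G=f(\theta)-p$. On the compact set above,
$$
(\theta-\theta^\infty)^TG=\sum_kb_k(\lambda_k-\lambda_k^\infty)(\sin\lambda_k-\sin\lambda_k^\infty)\ge|\lambda-\lambda^\infty|^2/C .
$$
We may shift $\theta^\infty$ so that $\theta-\theta^\infty$ has zero mean, and then $|\theta-\theta^\infty|\le C|\lambda-\lambda^\infty|$. It follows that $|G|^2$, $|\lambda-\lambda^\infty|^2$ and $U$ are comparable. Also $|\dot G|\le C|\omega|$, so
$$
\tfrac{d}{dt}\,G^TM\omega=\dot G^TM\omega+G^T(-E\omega-G+a+\alpha_{TL})\le-\tfrac12|G|^2+C(|\omega|^2+|a|^2).
$$
Combining this with (11), for small $\nu>0$ the function $W=V+\nu G^TM\omega$ satisfies $V/2\le W\le2V$ and $\dot W\le-W/C$ for $t\ge h$. Thus $V$ decays exponentially.

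At a zero-inertia bus, multiplying (2) by $\omega_i$ and using $\omega_i\alpha_{TL,i}\le0$ gives $E_i|\omega_i|\le|G_i|+|a_i|$. So all frequencies decay exponentially. Finally, $|\hat u_i|\le\epsilon_i|a_i|$, and Lemma IV.1 shows that $\alpha_{TL}$ is eventually zero. ∎

**Remark IV.4** *(Short delays).* Take exact data and $s=1/H$, and let $H\to0$. Then $\beta=O(H)$ is admissible, so $r=1$ satisfies (4) for small $H$. If all inertias are positive, then $\beta=O(H^2)$ is admissible and $r=0$ suffices. In that case, taking $s'=s$ shows that any fixed forecast error is also tolerated for small $H$.

## V. Minimal communication radius

We now compare our controller with every other controller that receives the same packets. Consider all networks with $B_i\le\Omega^2M_i$ at every bus, arbitrary sets $\mathcal I^\omega\subseteq\mathcal I^u$, safe intervals $[-\varepsilon\Omega,\varepsilon\Omega]$, and exact data.

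Call $r$ *sufficient* if each such network admits a deterministic controller of radius $r$ with property (i) of Theorem IV.3. The controller may be nonlinear, have memory, and know all network parameters. Let $r^*$ be the least sufficient radius, and define
$$
R=\min_{s>\sqrt2}\frac{s\,\Omega H+\log(1/\varepsilon)}{\log(s^2-1)} . \tag{12}
$$

**Theorem V.1** *(Optimal radius).* For $0<\varepsilon<1$, the controller of Section IV has all the properties in Theorem IV.3 with $r=\lceil R\rceil+1$. If $\varepsilon\le10^{-5}$, then
$$
R-12\log(1+R)-58\ \le\ r^*\ \le\ R+2 .
$$

The numerical constants in the lower bound are not optimized. Evaluating (12) in two limits gives
$$
r^*\sim v_*\Omega H\quad(H\to\infty,\ \varepsilon\le10^{-5}\text{ fixed}),\qquad r^*\sim\frac{\log(1/\varepsilon)}{2\log\log(1/\varepsilon)}\quad(\varepsilon\to0,\ H\text{ fixed}),
$$
where $v_*=\min_{s>\sqrt2}s/\log(s^2-1)=1.439\ldots$

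By rescaling time, we assume $\Omega=1$ in the proofs. The lower bound rests on the following construction.

**Lemma V.2** *(Indistinguishable scenarios).* Let $r$ be sufficient. Let $m_0,\dots,m_r,d_0$ be smooth functions on $[0,H]$ with $d_0(0)=\dot d_0(0)=0$. For $1\le k\le r$, define $d_k$ by
$$
\ddot d_k=2\cos(m_{k-1}-m_k)\sin\frac{d_{k-1}-d_k}{2},\qquad d_k(0)=\dot d_k(0)=0 . \tag{13}
$$
Then there are $\varepsilon$-Lipschitz functions $\vartheta^\pm$ with $|\vartheta^\pm(0)|\le\varepsilon H$ such that, for every interval $J\subseteq[0,H]$,
$$
\Big|\int_J\big[\sin(m_r+d_r/2-\vartheta^+)-\sin(m_r-d_r/2-\vartheta^-)\big]dt\Big|\le4\varepsilon . \tag{14}
$$

*Proof.* Choose a sampling time $t^w\in(h,H]$ and translate the given functions to $[t^w,t^w+H]$. Extend each $d_k$ backwards by zero. Extend each $m_k$ backwards smoothly so that it vanishes on $[0,h]$.

For small $\mu>0$, take a path with buses $0,\dots,r+1$ and
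$$
M_k=\mu^{k-r-2},\qquad E_k=\mu M_k,\qquad b_{k-1,k}=(1-2\mu)M_k,\qquad \mathcal I^u=\mathcal I^\omega=\{r+1\}.
$$
It belongs to the class, since $B_k/M_k\le\mu+(1-2\mu)(1+\mu)\le1$. Start from the zero state and consider two scenarios, with $p_{r+1}=0$ and
$$
p_0^\pm=M_0(\ddot m_0\pm\ddot d_0/2),\qquad p_k=M_k\Big(\ddot m_k-\sin(m_{k-1}-m_k)\cos\frac{d_{k-1}-d_k}{2}\Big)\quad(1\le k\le r).
$$
The injections differ only at bus $0$, which lies outside $\mathcal B_r(r+1)$, and only from time $t^w$ on. The controller therefore receives identical packets up to $t^w$, and applies the same input in both scenarios until $t^w+H$. The network is at rest at time $h$, so invariance gives $|\omega_{r+1}^\pm|\le\varepsilon$ throughout.

Whatever bus $r+1$ does, the equations of the other buses are $O(\mu)$ perturbations of
$$
\ddot\theta_0=p_0^\pm/M_0,\qquad \ddot\theta_k=\sin(\theta_{k-1}-\theta_k)+p_k/M_k .
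$$
By (13), these are solved by $m_k\pm d_k/2$. Gronwall's inequality gives $\theta_k^\pm\to m_k\pm d_k/2$ uniformly as $\mu\to0$. Along a subsequence, $\theta_{r+1}^\pm$ converge uniformly to $\varepsilon$-Lipschitz functions $\vartheta^\pm$ that vanish at time $0$.

Subtract the two equations of bus $r+1$, so that the input cancels. Divide by $M_{r+1}$, integrate over $J$, and let $\mu\to0$. The boundary terms are at most $4\varepsilon$, which gives (14). ∎

*Proof of Theorem V.1.* Let $s$ attain the minimum in (12), and set
$$
\ell=\frac{2s}{s^2-1},\qquad \psi=\log(s^2-1)-s\ell .
$$
The first-order condition yields $H=R\ell$ and $\varepsilon=e^{-R\psi}$. As a function of $s$, $\psi$ is increasing and is negative at $s=3$. Since $\psi>0$, we obtain
$$
s>3,\qquad \ell<\tfrac34,\qquad s\ell<\tfrac94,\qquad e^{s\ell}<10,\qquad \ell^2e^\psi>\tfrac25,\qquad \psi+\ell/2\ge\tfrac14 . \tag{15}
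$$
For the last inequality, note that $\ell\ge8/15$ if $s\le4$, and $\psi>1/2$ if $s\ge4$.

*Upper bound.* The pair $(s,s^{-2})$ is admissible, with $q=1/(s^2-1)$. Since $e^{sH}=\varepsilon(s^2-1)^R$, any $r\ge R+1$ gives
$$
\Delta\le\frac{36}{7}\,\frac{s}{(s^2-1)^2}\,\varepsilon<\frac\varepsilon4 .
$$
Thus (4) holds.

*Lower bound.* Suppose it fails. Then $r=r^*+1\ge1$ is sufficient, $R>58$, and
$$
j:=R-r-3\ge12\log R+54 .
$$
We construct a disturbance that crosses $r$ hops in time to violate (14).

*Step 1: a propagating front.* Let $F(y)=2\sin(\operatorname{sat}(y;\pi,0)/2)$ and $\eta=1/5$. Put $y_0(t)=\eta t$ and $\sigma_0=1$. For $1\le k\le r$, start from $y_k(0)=\dot y_k(0)=0$ and solve
$$
\ddot y_k=F(y_{k-1}+y_k)
$$
until the first time $\sigma_k$ at which $y_k=\eta$. Afterwards set $\ddot y_k=0$. Each $y_k$ is convex and nondecreasing.

We claim that $\sigma_k\le\sigma_{k-1}+2$, that $y_{k-1}+y_k\le12\eta<\pi$ on $[0,\sigma_k]$, and that $\dot y_k\le5\eta$. Assume inductively that $\dot y_{k-1}\le5\eta$. The sum is then at most $12\eta$ up to time $\min\{\sigma_k,\sigma_{k-1}+2\}$. Between $\sigma_{k-1}$ and $\sigma_k$ we have $\ddot y_k\ge F(\eta)>\eta/2$, which forces $\sigma_k\le\sigma_{k-1}+2$. Multiplying $\ddot y_k\le12\eta$ by $\dot y_k$ and integrating gives $\dot y_k^2\le24\eta^2$. This proves the claim.

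In particular, the saturation in $F$ is inactive on $[0,\sigma_k]$. There $\ddot y_k\ge(2/\pi)y_k$, and the same integration gives
$$
\dot y_k\ge y_k/2\qquad\text{on }[0,\sigma_k]. \tag{16}
$$

*Step 2: a subsolution.* Let $S_k$ be the $k$-fold convolution of $\sinh$ on $[0,\infty)$. The function $P_k(t)=(s^2-1)^ke^{-st}S_k(t)$ is the density of a sum $X$ of independent exponential variables, $k$ of rate $s-1$ and $k$ of rate $s+1$. It has mean $k\ell$ and is bounded by $s$. It is log-concave, being a convolution of log-concave densities.

Among densities on $[0,\infty)$ with a given mean, the exponential has the largest entropy. Together with Jensen's inequality, this gives
$$
\log P_k(k\ell)\ge\mathbb E\log P_k(X)\ge-\log(ek\ell).
$$
Also,
$$
S_k(t)=e^{-k\psi}e^{s(t-k\ell)}P_k(t). \tag{17}
$$
With $\kappa=R/(R+1)$, define for $0\le k\le r$
$$
z_k(t)=\frac1{10sR}\Big(1-\frac{\kappa t}{(k+1)\ell}\Big)S_{k+1}(t).
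$$
The linear factor is borrowed from the ballot theorem [15]. Laplace transforms show that $\sinh*(tS_k)=\frac{k}{k+1}\,tS_{k+1}$. Hence $z_k=\sinh*z_{k-1}$ for $k\ge1$, that is, $\ddot z_k=z_{k-1}+z_k$ with zero initial data.

The function $z_k$ is positive only for $t<(k+1)\ell/\kappa\le(k+2)\ell$. By (15) and (17), $z_k\le1/R<\eta$ everywhere. Since $F(y)\ge\kappa^2y$ for all $y\le2/R$, the functions $\tilde z_k(t)=z_k(\kappa t)$ satisfy
$$
\ddot{\tilde z}_k\le F(\tilde z_{k-1}+\tilde z_k).
$$
Moreover, $\tilde z_0\le y_0$, because $\ell/\kappa<1$ and $\sinh t\le2t$ on $[0,1]$.

Suppose $\tilde z_{k-1}\le y_{k-1}$. Since $F$ is nondecreasing and 1-Lipschitz, on $[0,\sigma_k]$ we have
$$
(\tilde z_k-y_k)_+(t)\le\int_0^t(t-t')\,(\tilde z_k-y_k)_+(t')\,dt' ,
$$
so $\tilde z_k\le y_k$ there. After $\sigma_k$ the same holds because $y_k\ge\eta$. By induction, $\tilde z_r\le y_r$. At $t_*=(r+1)\ell/\kappa\le(r+2)\ell$, this yields
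$$
y_r(t_*)\ge\frac{e^{-(r+1)\psi}}{10e\,s\ell\,R(R+1)(r+1)}\ge\frac{\varepsilon\, e^{(j+2)\psi}}{100R^3}. \tag{18}
$$

*Step 3: the speed at the last bus.* Let $A=3500\,\varepsilon e^\psi=3500\,\varepsilon^{1-1/R}$. From $\varepsilon\le10^{-5}$, $R>58$ and (15),
$$
10\varepsilon\le A\le\eta/2,\qquad A\ell^2\ge1400\,\varepsilon .
$$
We claim that $\dot y_r$ reaches $A$ no later than $\min\{\sigma_r,H-\ell\}$. If $\sigma_r\le H-\ell$, this follows from (16). Otherwise, since $H-\ell-t_*\ge j\ell$, inequalities (15), (16) and (18) give
$$
\dot y_r(H-\ell)\ge\tfrac12\,y_r(t_*)\,e^{j\ell/2}\ge\frac{\varepsilon e^\psi e^{j/4}}{200R^3}\ge A .
$$
Redefine $\sigma_r$ as the first time at which $\dot y_r=A$, and set $\ddot y_r=0$ afterwards. Then $\dot y_r=A$ on $[H-\ell,H]$.

The functions $(-1)^ky_k$ solve (13) if $m_{k-1}-m_k$ equals $\pi$ before $\sigma_k$ and $\pi/2$ afterwards. Take $m_r(t)=20t/\ell$. Smooth the jumps of $m_{k-1}-m_k$ on short intervals, and approximate $y_0$ uniformly by a smooth $d_0$ with $d_0(0)=\dot d_0(0)=0$. By Gronwall's inequality, we obtain data for Lemma V.2 such that $0.9A\le(-1)^r\dot d_r\le1.1A$ on $[H-\ell,H]$.

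*Step 4: contradiction.* The integrand of (14) equals $2\cos\chi\sin\xi$, where
$$
\chi=m_r-(\vartheta^++\vartheta^-)/2,\qquad \xi=(d_r-\vartheta^++\vartheta^-)/2 .
$$
On $[H-\ell,H]$, almost everywhere, $A/3\le(-1)^r\dot\xi\le A$ and $19/\ell\le\dot\chi\le21/\ell$.

Over this interval $\xi$ varies by less than $1$. Its values on the first and last thirds differ by at least $A\ell/9$. Hence, throughout one of these two thirds, $\xi$ is at distance at least $A\ell/18$ from $\pi\mathbb Z$, and so $|\sin\xi|\ge A\ell/30$.

On that third, $\chi$ advances by more than $2\pi$. It therefore contains an interval $J$ of length at least $\ell/11$ on which $|\cos\chi|\ge1/2$. The integrand has constant sign on $J$, so the left side of (14) is at least $A\ell^2/330>4\varepsilon$. This contradicts Lemma V.2. ∎

The construction above uses large line angles. For narrow intervals, the leading term is already forced by small ones.

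**Proposition V.3** *(Small line angles).* Fix $h$, $T$, $\Omega$ and $\bar\lambda\in(0,1)$. Suppose invariance is required only when the network starts from the zero state and a single injection is nonzero, and only for as long as all line angles have modulus below $\bar\lambda$. The least sufficient radius is still asymptotic to $\log(1/\varepsilon)/(2\log\log(1/\varepsilon))$ as $\varepsilon\to0$.

*Proof.* The upper bound follows from Theorem V.1. For the lower bound, let $H_1=\min\{H,1\}$ and $m_k\equiv0$. Let $d_0$ be smooth and nondecreasing, with $d_0(0)=\dot d_0(0)=0$ and $d_0=\bar\lambda$ from time $H_1/2$ on. Only $p_0$ is then nonzero.

On $[0,H_1]$, solve $\ddot d_k=F(d_{k-1}-d_k)$ from zero initial data. Inductively, $d_k$ is nondecreasing and $0\le\ddot d_k\le d_{k-1}$, so $0\le d_k\le d_{k-1}/2$. Hence the saturation is inactive, (13) holds, and $\ddot d_k\ge d_{k-1}/4$.

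In the network of Lemma V.2, as long as bus $r+1$ is safe and until time $t^w+H_1$, all line angles are at most $\bar\lambda/2+2\varepsilon H+O(\mu)$ in modulus. For small $\varepsilon$ and $\mu$, the proof of that lemma therefore applies on $[0,H_1]$. Using (14) and $|\vartheta^\pm|\le2\varepsilon H$,
$$
\frac2\pi\,\frac{\bar\lambda\,(H_1/2)^{2r+1}}{4^r(2r+1)!}\le\int_0^{H_1}2\sin(d_r/2)\,dt\le4\varepsilon(1+H).
$$
Thus $\log(1/\varepsilon)\le2r\log(r+1)+O(r+1)$, which gives the claim. ∎

**Remark V.4** *(Delay growing with distance).* Suppose each hop adds a transmission time $\tau_c$, so that $h=h_0+r\tau_c$ and $T=T_0+r\tau_c$. Take exact data, $B_i\le\Omega^2M_i$, and the pair $(\Omega s_*,s_*^{-2})$, where $s_*$ attains the minimum defining $v_*$. Then (3) tends to zero as $r\to\infty$ whenever $\Omega\tau_c<1/(2v_*)=0.347\ldots$ Under this condition, Theorem IV.3 applies to every base delay $h_0$ and all safe intervals.

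## VI. Numerical example

We evaluate (3) for networks of any size with $\Omega=10$ rad/s and the $\pm0.2$ Hz interval used in [1]. Condition (4) reads $\Delta<0.628$ rad/s. We take $\beta=\Omega^2/s^2$. The entries are values of the bound, not simulation results.

| $H$ | $r$ | $s$ | Data | $\Delta$ (rad/s) |
|---|---|---|---|---|
| 75 ms | 2 | 70 | exact | 0.50 |
| 100 ms | 3 | 70 | exact | 0.06 |
| 100 ms | 3 | 70 | inexact | 0.52 |
| 500 ms | 9 | 40 | exact | 0.15 |

The third row uses $(s',\beta')=(20,1/4)$, a frequency error of 1 mHz, $\delta_\theta=10^{-3}$ rad and $\delta_p=3\cdot10^{-3}$. The first row shows that two hops, the range already used in [1], tolerate 75 ms of combined delay and sampling period.

## VII. Conclusions

We have shown that the safety and stability guarantees of bilayered frequency control do not depend on real-time feedback. With known parameters, unsaturated actuators and sufficiently accurate data, local prediction preserves them for any delay and sampling period. For positive inertias and narrow safe intervals, no controller can use a substantially smaller radius in the worst case. Open problems include combining delays with input limits, and finding the sharp long-delay constant when line angles are confined to $\Upsilon$.

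## References

[1] Y. Zhang and J. Cortés, "Distributed bilayered control for transient frequency safety and system stability in power grids," *IEEE Trans. Control Netw. Syst.*, vol. 7, no. 3, pp. 1476–1488, 2020. arXiv:1906.02861.

[2] Y. Zhang and J. Cortés, "Distributed transient frequency control for power networks with stability and performance guarantees," *Automatica*, vol. 105, pp. 274–285, 2019.

[3] Z. Yuan, C. Zhao, and J. Cortés, "Reinforcement learning for distributed transient frequency control with stability and safety guarantees," *Systems & Control Letters*, vol. 185, 105753, 2024.

[4] E. Dall'Anese, "Local safety filters for networked systems via two-time-scale design," arXiv:2603.03632, 2026.

[5] D. Ajeyemi and E. Dall'Anese, "Decentralized control barrier function filters for frequency containment with inverters," arXiv:2611.34558, 2026.

[6] A. A. B. Albustami, A. F. Taha, and T. T. Johnson, "Power system CBFs," arXiv:2606.02949, 2026.

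[7] I. Karafyllis and M. Krstic, "Nonlinear stabilization under sampled and delayed measurements, and with inputs subject to delay and zero-order hold," *IEEE Trans. Autom. Control*, vol. 57, no. 5, 2012.

[8] A. Singletary, Y. Chen, and A. D. Ames, "Control barrier functions for sampled-data systems with input delays," arXiv:2005.06418, 2020.

[9] T. G. Molnar, A. K. Kiss, A. D. Ames, and G. Orosz, "Safety-critical control with input delay in dynamic environment," *IEEE Trans. Control Syst. Technol.*, vol. 31, no. 4, 2023.

[10] L. Ballotta and R. Talak, "Safe distributed control of multi-robot systems with communication delays," arXiv:2402.09382, 2024.

[11] E. H. Lieb and D. W. Robinson, "The finite group velocity of quantum spin systems," *Commun. Math. Phys.*, vol. 28, pp. 251–257, 1972.

[12] C. Marchioro, A. Pellegrinotti, M. Pulvirenti, and L. Triolo, "Velocity of a perturbation in infinite lattice systems," *J. Stat. Phys.*, vol. 19, pp. 499–510, 1978.

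[13] C. Zhou and J. Matias, "Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis," arXiv:2610.11699, 2026.

[14] Y. Zhang and J. Cortés, "Double-layered distributed transient frequency control with regional coordination," in *American Control Conference*, 2019, pp. 658–663.

[15] L. Takács, *Combinatorial Methods in the Theory of Stochastic Processes*. Wiley, 1967.
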